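\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cX}{\mathcal X}\newcommand{\cH}{\mathcal H}\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}\newcommand{\cA}{\mathcal A}\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathbb E}\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}\DeclareMathOperator{\vc}{VC}
\DeclareMathOperator{\cor}{cor}\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}

\title{Learning from Forbidden Behaviours in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

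\begin{document}
\maketitle

\begin{abstract}
We study agnostic learning when a hypothesis class is supplemented by a list of label patterns that are forbidden on $k$-tuples of points. Such knowledge can make a class of infinite VC dimension learnable. However, the general learner for this setting takes exponential time, and empirical risk minimization (ERM) under the constraints is as hard to approximate as hypergraph vertex cover. We show that this hardness does not extend to learning. For all fixed $k$ and $\gamma>0$, arbitrary forbidden behaviours and every distribution, error $(1+\gamma)\mathrm{OPT}+\eps$ is achievable in time polynomial in $1/\eps$ and in the VC dimension of the \emph{constrained} class, given ERM for the \emph{unconstrained} class only. The factor $1+\gamma$ can be removed for pairwise constraints. It can also be removed for every $k$, under arbitrary label noise, when the constrained class contains a Bayes classifier. The results cover similarity and contrastive assumptions with unknown parameters, and all classes of bounded dual Helly number.
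\end{abstract}

\section{Introduction}

We ask whether local prior knowledge can be used efficiently. Assumptions such as ``close points have equal labels'' or ``a point agrees with its nearer neighbour whenever it agrees with a farther one'' involve only a few points at a time. Pour and Ben-David \cite{PB25} treat all such assumptions together, as \emph{forbidden behaviours} on $k$-tuples that are graded by a penalty. Imposing those with penalty at least $r$ on a base class $\cH$ gives a class $\cH(r)$ of partial concepts \cite{AHHM21}. They prove that a single learner competes with every $\cH(r)$, at a statistical cost governed by $\vc(\cH(r))$. This dimension can be small even when $\cH$ contains all functions.

That learner searches over exponentially many subsamples. The usual route to an efficient learner goes through ERM, and here that route is closed. Fitting a sample with $\cH(r)$ means deleting as few examples as possible so that no forbidden pattern remains. This is vertex cover in a $k$-uniform hypergraph, and under the Unique Games Conjecture it cannot be approximated within any constant below $k$.

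We show that learning nevertheless admits a polynomial-time approximation scheme. We assume nothing about the distribution, and nothing about the forbidden behaviours beyond their arity. In particular, they need not come from a metric. Thus, if ERM is tractable for $\cH$, then any prior knowledge of bounded arity can be added to $\cH$ in polynomial time. The sample size is polynomial in the reduced dimension, and the approximation ratio is as close to one as we wish. Distribution-free guarantees of this kind are uncommon. For halfspaces, every constant ratio is believed to be intractable \cite{Dan16}.

The reason is a structural property of local knowledge: it \emph{clusters unlabeled data}. Every set of points splits into small clusters, on most of which any admissible concept takes only one label, and a remainder on which $\cH$ itself has small VC dimension. The split can be found without labels. We prove this in Section~\ref{sec:structure} by a Ramsey argument. Section~\ref{sec:main} states the learning guarantees and compares them with earlier approaches, and Section~\ref{sec:apps} gives applications.

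\section{Efficient Learning with Respect to Forbidden Behaviours}\label{sec:main}

Labels are $\pm1$. A partial concept is a map $h:\cX\to\{-1,+1,\star\}$. We write $\err(h,S)$ and $\err(h,\cD)$ for its error on a sample and on a distribution, counting $\star$ as a mistake. The error of a class is the infimum over its members. A set is shattered by a class if all its $\pm1$ labelings are realized. We assume measurability throughout.

\begin{definition}[Forbidden behaviours \cite{PB25}]
Fix $k\ge2$, a nonempty class $\cH\subseteq\{\pm1\}^{\cX}$, a map $\cB$ from $\cX^k$ to subsets of $\{\pm1\}^k$, and a penalty $p:\cX^k\to\mathbb R$. For $r\in\mathbb R\cup\{\infty\}$, the class $\cH(r)$ consists of the partial concepts $h$ that extend to a member of $\cH$ and satisfy
\[
(h(u_1),\dots,h(u_k))\notin\cB(u)\qquad\text{for all }u\in\cX^k\text{ with }p(u)\ge r .
\]
We put $d_r=\vc(\cH(r))$. We let $d_r(S)\le d_r$ be the largest size of a set of points of $S$ that $\cH(r)$ shatters.
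\end{definition}

Our learners are randomized and receive the confidence parameter $\delta$. They can evaluate $\cB$ and $p$ and test points for equality. They can also call a deterministic ERM oracle for $\cH$, which takes a labeled sequence and returns the labels that some error minimizer in $\cH$ gives to its points. Each of these operations, and each arithmetic operation, is one step. If $\cH$ contains all functions, the oracle is a majority vote at each point and is no assumption at all. Time bounds also cover the evaluation of the returned classifier.

We now state the main result.

\begin{theorem}\label{thm:main}
For every $k\ge2$ and $\gamma\in(0,1]$ there are constants $c=(2/\gamma)^{O(k^2\log k)}$ and $C$, and a learner $\cA$ running in time $m^{O(c)}$, with the following property. For all $\cH,\cB,p$, every distribution $\cD$, and all $m\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim\cD^m$ and the learner's coins,
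\[
\err(\cA(S),\cD)\le\inf_r\left\{(1+\gamma)\err(\cH(r),S)+C\,\frac{(d_r(S)+2)^{c}\log^2m+\log(1/\delta)}{m}\right\}.
\]
The same statement holds with $\err(\cH(r),\cD)$ and $d_r$ in place of $\err(\cH(r),S)$ and $d_r(S)$.
\end{theorem}

For pairwise constraints the leading constant can be made exactly one, with a sample size nearly linear in the dimension. ERM is still as hard as vertex cover in this case.

\begin{theorem}\label{thm:pairs}
For $k=2$ there is a learner $\cA$ running in time $m^{O(1)}$ such that, in the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\[
\err(\cA(S),\cD)\le\inf_r\left\{\err(\cH(r),\cD)+O\left(\left(\frac{(d_r+1)\log^2m+\log(1/\delta)}{m}\right)^{1/12}\right)\right\}.
\]
\end{theorem}

For every $k$, the leading constant is also one when the prior knowledge is correct. The noise rate may vary from point to point and come arbitrarily close to $1/2$.

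\begin{theorem}\label{thm:bayes}
There is a learner that, given $d$ and $\eps,\delta\in(0,1)$, uses $(k(d+2)/\eps)^{O(k)}\log^{O(1)}(2/\delta)$ examples and steps and has the following property. Suppose that, for some unknown $r$ with $d_r\le d$, the class $\cH(r)$ contains a concept whose error on $\cD$ is the Bayes error. Then, with probability at least $1-\delta$, the learner's error exceeds the Bayes error by at most $\eps$.
\end{theorem}

The learners never compute the best fit by $\cH(r)$. For Theorems~\ref{thm:main} and~\ref{thm:pairs} we replace it with a \emph{certificate}, which is a tractable upper estimate of the fit that is small on random labels. Comparing the certificate under the two labels of a test point gives a predictor. Boosting such predictors gives a short compression of the sample, and the learner selects $r$ by minimizing a compression bound. For Theorem~\ref{thm:bayes} we show that every suboptimal classifier can be improved by one of two simple random updates. The proofs are completed in Appendix~\ref{app}.

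We have not optimized the exponents. We leave open whether leading constant one is achievable in fully polynomial time for $k\ge3$ and arbitrary $\cD$.

\subsection{Comparison with Empirical Risk Minimization}

The statistical side of the problem is well understood. The learner of \cite{PB25} has excess error $\widetilde O(\sqrt{(d_r+k)/m})$, and Zou \cite{Zou26} obtains the optimal agnostic sample complexity of a single partial class. Daskalakis and Golowich \cite{DG24} learn a partial class in polynomial time from an oracle. In the realizable case their oracle tests consistency, which is easy for $\cH(r)$. In the agnostic case it returns $\err(\cH(r),S)$, a quantity that the learner of \cite{Zou26} also computes.

This oracle is intractable even when $\cH$ contains all functions. Take a $k$-uniform hypergraph on $\cX$, forbid the all-plus pattern on its edges, and label every vertex $+1$. The least number of mistakes is the size of a minimum vertex cover. Approximating it within a constant below $k-1$ is NP-hard for $k\ge3$ \cite{DGKR05}. Under the Unique Games Conjecture, the same holds for every constant below $k$ when $k\ge2$ \cite{KR08}.

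The best general ratio that we know how to derive from earlier work is $k+1$. One discards the mistakes of an ERM for $\cH$, discards a maximal family of disjoint violated tuples, and applies the realizable learner of \cite{DG24}. Ratio one was known for metric margin constraints with no base class, where ERM is bipartite vertex cover \cite{GKK14}. Theorem~\ref{thm:main} reaches $1+\gamma$ for all base classes and all constraints, using classifiers outside $\cH(r)$.

Compared with \cite{PB25}, Theorem~\ref{thm:main} pays a power of the dimension. The next proposition, proved in Appendix~\ref{app:xor}, indicates that efficient learners must do so. In \emph{noisy $L$-XOR}, $x$ is uniform in $[N]^L$ and $s_1,\dots,s_L:[N]\to\{\pm1\}$ are hidden random functions. The task is to distinguish the labels $\prod_js_j(x_j)$, each flipped with probability $1/4$, from uniformly random labels.

\begin{proposition}\label{prop:xor}
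Fix $k\ge3$, and let $L=k-1$ and $\gamma=2^{-k-2}$. For all large $N$ there are explicit forbidden behaviours on $[N]^L$, with $\cH$ the class of all functions, such that $d_0\le LN$ and the following holds. Any learner that reaches error $(1+\gamma)\err(\cH(0),\cD)+\gamma$ with probability $0.9$ from $m$ examples solves noisy $L$-XOR with probability $2/3$ from $m+O(4^k)$ examples.
\end{proposition}

Polynomial-time algorithms for noisy $L$-XOR are conjectured to need $N^{L/2-o(1)}$ examples; see \cite{FPV15,KMOW17} for evidence. Under this conjecture, the exponent $c$ in Theorem~\ref{thm:main} must be at least $(k-1)/2$ when $\gamma$ is small.

\section{The Structure of Forbidden Behaviours}\label{sec:structure}

Fix $r$. We say that $b\in\{\pm1\}^k$ is \emph{excluded} on $u\in\cX^k$ if it gives two labels to one point, or if the labeling it defines shows a pattern of $\cB(u')$ on some $k$-tuple $u'$ of entries of $u$ with $p(u')\ge r$. This can be tested in $k^{O(k)}$ steps, and no $h\in\cH(r)$ takes the values $b$ on $u$. A tuple is \emph{constrained} if some pattern is excluded on it.

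For $x\in\cX^n$, a set $I\subseteq[n]$ is \emph{free} if no $k$ distinct indices of $I$ carry a constrained tuple. We write $\vc(\cH,I)$ for the VC dimension of $\cH$ on $\{x_i:i\in I\}$, and define $d_r(x)$ as for samples.

\begin{lemma}\label{lem:free}
If $I$ is free and $|I|\ge k$, then the points indexed by $I$ are distinct and $\vc(\cH,I)\le d_r(x)$.
\end{lemma}
\begin{proof}
A tuple with a repeated point is constrained, so the points are distinct. Every $k$-tuple of these points, with repetitions allowed, lies among some $k$ distinct indices of $I$. Hence no labeling of the points violates a constraint, and the restriction of each $f\in\cH$ to them belongs to $\cH(r)$.
\end{proof}

From now on $q\ge2$ is an integer, $\alpha=1/q$, and $\xi$ is uniform in $\{\pm1\}^n$. Put $\Psi_I(x,y)=\max_{f\in\cH}\sum_{i\in I}y_if(x_i)$, which takes one oracle call to compute. We use the standard bound on the Rademacher averages of a total class (see \cite{BBL05}): for an absolute constant $C_0$,
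\begin{equation}\label{eq:rad}
\E_\xi\Psi_I(x,\xi)\le C_0\sqrt{\vc(\cH,I)\,|I|}.
\end{equation}
Let $\sigma_h(x_i,y_i)$ be $1$ if $h(x_i)=y_i$ and $-1$ otherwise.

\begin{definition}[Certificate]
A certificate of length $n$ is a real function $\Phi_\omega(x,y)$ of $x\in\cX^n$, $y\in\{\pm1\}^n$ and a random seed $\omega$. It may depend on $r$ only through the patterns excluded on tuples of entries of $x$. We require that
\begin{enumerate}[label=(C\arabic*)]
\item flipping one label changes $\Phi_\omega(x,y)$ by at most $2$.
\end{enumerate}
The certificate is \emph{$\alpha$-valid} on $V\subseteq\cX$ if, for every $x\in V^n$,
\begin{enumerate}[label=(C\arabic*),start=2]
\item $\E_\omega\Phi_\omega(x,y)\ge\sum_i\sigma_h(x_i,y_i)-\alpha n$ for all $y$ and all $h\in\cH(r)$;
\item $\E_{\omega,\xi}\Phi_\omega(x,\xi)\le\alpha n$.
\end{enumerate}
\end{definition}

\subsection{Clustering from Unlabeled Data}

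A single constraint says only that one of $k$ points avoids one label. We amplify this by nesting constraints. Fix a cluster size $s$.

\begin{definition}[Constraint trees]
A \emph{$0$-tree} is any sequence of $s$ points. A \emph{$j$-tree} is a concatenation of $(j-1)$-trees $T_1,\dots,T_k$ for which a single pattern $b$ is excluded on every tuple in $T_1\times\dots\times T_k$. The $k^j$ consecutive blocks of length $s$ in a $j$-tree are its \emph{clusters}. A cluster is \emph{mixed} for $h$ if $h$ takes both values $+1$ and $-1$ on it.
\end{definition}

\begin{lemma}\label{lem:mixed}
For every $h\in\cH(r)$, at most a $(1-1/k)^j$ fraction of the clusters of a $j$-tree are mixed.
\end{lemma}
\begin{proof}
The case $j=0$ is trivial. For $j\ge1$, some $T_i$ has no point on which $h=b_i$, since otherwise $h$ would realize an excluded pattern. This $T_i$ has no mixed cluster. Apply induction to the other $k-1$ subtrees.
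\end{proof}

The underlying hypergraph of a tree is an iterated blowup of an edge. Erd\H os and Hajnal \cite{EH72} showed that such hypergraphs have polynomial off-diagonal Ramsey numbers; see \cite{CFG24}, where this is conjectured to characterize polynomial growth for $k=3$. We need a version that keeps track of the patterns. Its first step is the box argument of \cite{Erd64}.

\begin{lemma}\label{lem:ramsey}
Let $V\subseteq\cX$ be finite, let $D\ge k$, and suppose that every sequence of $D$ points of $V$ has a constrained subsequence of length $k$. Put $\rho=(2D)^{-k}$ and $t=sk^j$. For every distribution $\nu$ on $V$, a sample from $\nu^t$ is a $j$-tree with probability at least $\rho^{t^k}$.
\end{lemma}
\begin{proof}
We use induction on $j$, for all $\nu$ at once. The case $j=0$ is trivial. Let $j\ge1$, and let $E_b$ be the set of tuples on which $b$ is excluded. A union bound over the subsequences of a sample from $\nu^D$ gives $\binom Dk\sum_b\nu^k(E_b)\ge1$. Fix $b$ with $\nu^k(E_b)\ge\rho$.

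Let $\ell=t/k$. Draw $T_1,\dots,T_k\sim\nu^\ell$ and $u_1,\dots,u_k\sim\nu$ independently, and put
\[
a_i=\Pr\big[T_1\times\dots\times T_i\times\{u_{i+1}\}\times\dots\times\{u_k\}\subseteq E_b\big].
\]
Given all factors except the $i$th, let $W$ be the set of points that are admissible in position $i$. Then $a_{i-1}=\E\,\nu(W)$ and $a_i=\E\,\nu(W)^\ell$, so $a_i\ge a_{i-1}^\ell$ by Jensen's inequality. Hence the event $G_0=\{T_1\times\dots\times T_k\subseteq E_b\}$ has probability at least $\rho^{\ell^k}$.

Let $G_i$ be the event that $G_0$ holds and $T_1,\dots,T_i$ are $(j-1)$-trees. Condition on all $T_{i'}$ with $i'\ne i$. Then $G_{i-1}$ either has probability zero or says exactly that all entries of $T_i$ lie in a certain set $W$. In the latter case, given $G_{i-1}$, the entries of $T_i$ are independent with law $\nu(\cdot\mid W)$. The induction hypothesis for this law gives $\Pr[G_i]\ge\rho^{\ell^k}\Pr[G_{i-1}]$. Therefore $\Pr[G_k]\ge\rho^{(k+1)\ell^k}\ge\rho^{t^k}$, because $k+1\le k^k$.
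\end{proof}

\begin{theorem}[Clustering]\label{thm:cluster}
Fix $s$ and $j$, and let $t=sk^j$. Given $x\in\cX^n$, one can partition $[n]$ in time $n^{O(t)}$ into clusters of size $s$ and a remainder $Z$ such that
\begin{enumerate}[label=(\alph*)]
\item for every $h\in\cH(r)$, at most a $(1-1/k)^j$ fraction of the clusters are mixed;
\item $\vc(\cH,Z)\le t^2\,(2d_r(x)+2k)^{kt^k}$.
\end{enumerate}
\end{theorem}
\begin{proof}
While some sequence of $t$ distinct unused indices carries a $j$-tree, take the lexicographically first one and output its clusters. Let $Z$ be the set of indices left over. Lemma~\ref{lem:mixed} gives (a).

For (b), let $V$ be a nonempty set of points indexed by $Z$ and shattered by $\cH$. Let $D=d_r(x)+k$. By Lemma~\ref{lem:free}, a sequence of $D$ points of $V$ with no constrained subsequence would consist of $D>d_r(x)$ distinct points shattered by $\cH(r)$. This is impossible, so Lemma~\ref{lem:ramsey} applies to the uniform distribution on $V$. By the stopping rule, every $j$-tree in $V$ has a repeated point. Hence $(2D)^{-kt^k}\le t^2/|V|$.
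\end{proof}

\begin{corollary}\label{cor:cert}
Let $s=4q^2$, $j=\lceil k\ln q\rceil$ and $t=sk^j$. For the partition of Theorem~\ref{thm:cluster},
\[
\Phi(x,y)=\sum_{\text{clusters }K}\Big|\sum_{i\in K}y_i\Big|+\Psi_Z(x,y)
\]
is a certificate. It is $\alpha$-valid on the points of $S$ whenever $n\ge4C_0^2q^2t^2(2d_r(S)+2k)^{kt^k}$.
\end{corollary}
\begin{proof}
The partition does not use labels, so (C1) holds. If $h$ omits the value $-b$ on a cluster, then $\sigma_h(x_i,y_i)\le by_i$ on that cluster. On $Z$ we have $\sigma_h(x_i,y_i)\le y_if(x_i)$, where $f\in\cH$ extends $h$. The mixed clusters contain at most $(1-1/k)^jn\le\alpha n$ indices. This proves (C2). On random labels, the clusters contribute at most $n/\sqrt s=\alpha n/2$ in expectation. By \eqref{eq:rad} and part (b), so does $\Psi_Z$. This proves (C3).
\end{proof}

\subsection{Separating the Base Class from the Constraints}

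Trees are costly when $\alpha$ is small. For Theorems~\ref{thm:pairs} and~\ref{thm:bayes} we use a cheaper decomposition, into a part on which $\cH$ is simple and a part on which constraints are plentiful.

\begin{lemma}[Splitting]\label{lem:split}
Given $x\in\cX^n$ and $q$, a randomized algorithm that uses only the ERM oracle finds, in time polynomial in $n$ and $q$, a partition $[n]=Z\cup R$ with $\E\,\Psi_Z(x,\xi)\le5\alpha n$. With probability at least $1-\alpha$, for every $r$, all free subsets of $R$ have size at most $k+C_0^2q^3d_r(x)$.
\end{lemma}
\begin{proof}
Start with $Z=[n]$. Let $f_\xi$ be the oracle's answer on $(x_i,\xi_i)_{i\in Z}$, and put $\beta_i=\E_\xi[\xi_if_\xi(x_i)]$. Estimate all $\beta_i$ from $O(q^2\log(nq))$ fresh draws of $\xi$. If more than $\alpha n$ estimates are at least $2\alpha$, move this batch of indices to $R$ and repeat. Otherwise stop. There are at most $q$ rounds. By Hoeffding's inequality, with probability at least $1-\alpha$ all estimates are accurate to within $\alpha$.

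On this event the final $Z$ satisfies $\E_\xi\Psi_Z(x,\xi)=\sum_{i\in Z}\beta_i\le3\alpha n+\alpha n$. The complementary event adds at most $\alpha n$ to the expectation. Next, on the same event, let $I\subseteq R$ be free with $|I|\ge k$, and let $I'$ be its intersection with one batch. Using the values $\beta_i$ of that round, \eqref{eq:rad} and Lemma~\ref{lem:free}, we get
\[
\alpha|I'|\le\sum_{i\in I'}\beta_i\le\E_\xi\Psi_{I'}(x,\xi)\le C_0\sqrt{d_r(x)\,|I'|}.
\]
Thus $|I'|\le C_0^2q^2d_r(x)$. Summing over the batches finishes the proof.
\end{proof}

\subsection{Forbidden Behaviours on Pairs of Points}

A pairwise constraint is an implication between two labels. We pack long chains of implications, and show that where no chain can be added, the labels are almost determined in advance.

\begin{lemma}\label{lem:pairs}
For $k=2$ there is a certificate, computable in time polynomial in $n$ and $q$, that is $8\alpha$-valid on the points of $S$ whenever $n\ge14q^5D$, where $D=2+C_0^2q^3d_r(S)$.
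\end{lemma}
\begin{proof}
Split $[n]=Z\cup R$ by Lemma~\ref{lem:split}, whose coins form the seed. A \emph{literal} is a pair $(i,b)\in R\times\{\pm1\}$. For $i\ne j$, draw an arc $(i,b)\to(j,b')$ if $(b,-b')$ is excluded on $(x_i,x_j)$. A labeling $y$ \emph{violates} this arc if $y_i=b$ and $y_j=-b'$. A \emph{chain} is a directed path of $q$ arcs through $q+1$ distinct indices.

\emph{Packing.} We choose chains one at a time. Let $\lambda_i$ count the chosen chains through $i$, and let $A=\{i\in R:\lambda_i<q^2\}$. Let $V_0=A\times\{\pm1\}$, and let $V_{a+1}$ consist of the literals of $V_a$ that have arcs into $V_a$ at more than $3q^2$ distinct indices. If $V_q\ne\emptyset$, form a chain by walking through $V_q,V_{q-1},\dots,V_0$. At each step avoid the at most $q$ indices already visited, and the at most $2q^2$ indices adjacent to the current index on earlier chains. Then recompute all these sets and repeat.

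At the end $V_q=\emptyset$, all $\lambda_i\le q^2$, and there are at most $nq$ chains. Moreover, no two indices are adjacent on more than one chain. The \emph{height} of a literal of $V_0$ is the largest $a$ such that it lies in $V_a$. For $i\in A$, let $(i,b_i)$ be the higher of the two literals of $i$, with $b_i=+1$ in a tie. Define
\begin{align*}
\Lambda(y)&=\max\Big\{\sum_{i\in R}\lambda_iv_i:\ v\in[-1,1]^R,\ v_i+v_j\le0\text{ if $y$ violates a chain arc between $i$ and $j$}\Big\},\\
\Phi(x,y)&=\Psi_Z(x,y)+\frac{\Lambda(y)}{q^2}-\sum_{i\in A}\Big(1-\frac{\lambda_i}{q^2}\Big)b_iy_i .
\end{align*}
The value $\Lambda(y)$ is computed by linear programming.

\emph{(C1).} Setting $v_i=-1$ satisfies every constraint that involves $i$. So flipping $y_i$ for $i\in R$ changes $\Lambda$ by at most $2\lambda_i$, and $\Phi$ by at most $2$. For $i\in Z$ the claim is clear.

\emph{(C2).} Let $h\in\cH(r)$ and $P=\{i\in A:h(x_i)=b_i\}$. The vector $v_i=\sigma_h(x_i,y_i)$ is feasible, and $\sigma_h(x_i,y_i)\le-b_iy_i$ for $i\in A\setminus P$. Hence $\Phi(x,y)\ge\sum_i\sigma_h(x_i,y_i)-2|P|$.

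Divide $P$ into at most $q^2$ groups according to the heights of $(i,+1)$ and $(i,-1)$. Within a group all $b_i$ equal some $b$. Suppose that a pattern $(e,e')$ is excluded on $(x_i,x_j)$ for distinct $i,j$ in one group. Then $(e,e')\ne(b,b)$, because $h$ realizes $(b,b)$. So $e=-b$ or $-e'=b$, and in both cases the arc $(i,e)\to(j,-e')$ does not decrease the height. Each literal has such arcs to at most $3q^2$ indices. Thus each $i$ forms a constrained pair with at most $6q^2$ members of its group, and the group has a free subset containing at least a $1/(7q^2)$ fraction of it. With probability at least $1-\alpha$ this gives $|P|\le7q^4D$. Therefore $2\E|P|\le14q^4D+2\alpha n\le3\alpha n$.

\emph{(C3).} Let $M_i$ be twice the number of chain arcs at $i$ that $\xi$ violates. Every feasible $v$ has $\sum_iM_iv_i\le0$, so $\Lambda(\xi)\le\sum_i|\lambda_i-M_i|$. Let $e_i$ count the chains having $i$ as an endpoint. Given $\xi_i$, a chain with $i$ in its interior has exactly one arc at $i$ that can be violated, and a chain with endpoint $i$ has at most one. The other ends of these arcs are distinct. So $M_i/2$ is binomial with success probability $1/2$ and between $\lambda_i-e_i$ and $\lambda_i$ trials. It follows that
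\[
\E\Lambda(\xi)\le\sum_i\big(\sqrt{\lambda_i}+e_i\big)\le3nq .
\]
The last sum in $\Phi$ has mean zero, so $\E\Phi(x,\xi)\le5\alpha n+3\alpha n$.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Similarity Graphs and Nearest Neighbour}

Let $w$ be a symmetric similarity function. Forbid opposite labels on every pair, with penalty $w$. Then $d_r$ is the largest size of a set that is shattered by $\cH$ and whose pairwise similarities are all below $r$ \cite{PB25}. Theorem~\ref{thm:pairs} competes with the best threshold $r$ in polynomial time, with leading constant one. Taking $w$ to be a decreasing function of a distance combines $\cH$ with a margin assumption of unknown width. The same theorem covers any mixture of must-link, cannot-link, monotonicity and mutual exclusion constraints.

\subsection{Contrastive Assumptions}

In a metric space $(\cX,\phi)$, the contrastive assumption of \cite{PB25} at scale $\varrho$ forbids $h(x)=h(x^-)\ne h(x^+)$ whenever $\phi(x,x^+)\le\phi(x,x^-)$ and the three points lie in a ball of radius $\varrho$. Here $k=3$, and a shattered set has at most two points in each such ball. Theorem~\ref{thm:main} gives a polynomial-time learner that competes with all scales at once, up to the factor $1+\gamma$. If a Bayes classifier lies in $\cH$ and obeys the assumption at some scale, Theorem~\ref{thm:bayes} approaches the Bayes error with no noise condition.

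\subsection{Classes without an ERM Oracle}

The results also apply to an ordinary class $\cC$, total or partial, for which we can only test whether $k$ labeled points are realizable. Let $\vc_k(\cC)$ be the largest size of a set all of whose subsets of size at most $k$ are shattered. The class has \emph{dual Helly number} at most $k$ if every unrealizable finite sample has an unrealizable subsample of size at most $k$ \cite{BHMZ20}. In that case $\vc_k(\cC)=\vc(\cC)$.

\begin{corollary}\label{cor:helly}
Fix $k$ and $\gamma$. Given a realizability test for $k$ labeled points, every class $\cC$ is learnable to error $(1+\gamma)\err(\cC,\cD)+\eps$, under every distribution, in time polynomial in $\vc_k(\cC)$, $1/\eps$ and $\log(1/\delta)$. If $k=2$, or if $\cC$ contains a Bayes classifier, one can take $\gamma=0$.
\end{corollary}
\begin{proof}
Let $\cH$ be the class of all functions, let $\cB(u)$ be the set of patterns that $\cC$ does not realize on $u$, and let $p\equiv0$. Then $\cC\subseteq\cH(0)$ and $d_0=\vc_k(\cC)$. Apply Theorems~\ref{thm:main}, \ref{thm:pairs} and~\ref{thm:bayes}.
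\end{proof}

\appendix
\section{Missing Proofs from Section~\ref{sec:main}}\label{app}

We first turn certificates into learners. This step adapts known tools. The predictor below goes back to Cover \cite{Cov65} and is also used in \cite{CS11,Zou26}. Its analysis is the hybrid argument that derives learning from refutation \cite{Vad17,KL18}. Passing from an additive guarantee to a multiplicative one is agnostic boosting; see \cite{BLM01} and \cite[Theorem~3.5]{Fel10} for total classes. We give full proofs, since we need partial concepts and a short compression \cite{LW86}.

For $f:\cX\to[-1,1]$ and a distribution $P$ on examples, put $\cor(f,P)=\E_{(u,v)\sim P}[vf(u)]$.

\begin{lemma}\label{lem:hybrid}
Let $\Phi$ satisfy (C1). Independently draw $(x_j,y_j)_{j\le n}\sim P^n$, signs $\xi$, a seed $\omega$ and a uniform $i\in[n]$. Let $x^u$ be $x$ with its $i$th entry replaced by $u$, and define
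\[
f(u)=\tfrac12\Big[\Phi_\omega\big(x^u,(y_{<i},+1,\xi_{>i})\big)-\Phi_\omega\big(x^u,(y_{<i},-1,\xi_{>i})\big)\Big].
\]
Then $f$ takes values in $[-1,1]$, and $\E\cor(f,P)=\frac1n\big(\E\Phi_\omega(x,y)-\E\Phi_\omega(x,\xi)\big)$.
\end{lemma}
\begin{proof}
The range follows from (C1). For fixed $i$, the function $f$ is independent of $(x_i,y_i)$, and
\[
y_if(x_i)=\Phi_\omega\big(x,(y_{\le i},\xi_{>i})\big)-\E_{\xi_i}\Phi_\omega\big(x,(y_{<i},\xi_{\ge i})\big).
\]
Take expectations and average over $i$. The sum telescopes.
\end{proof}

\begin{lemma}[From certificates to learners]\label{lem:reduce}
Let $Q$ be a nonempty set of integers in $[20,m]$. Suppose that a certificate $\Phi^{r,n,q}$ of length $n$ is given for all $r$, $n\le m$ and $q\in Q$. There is a learner that uses $m^{O(k)}$ steps and certificate evaluations and has the following property. With probability at least $1-\delta$, for all $(r,n,q)$ such that $\Phi^{r,n,q}$ is $(1/q)$-valid on the points of $S$,
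\[
\err(\cA(S),\cD)\le\Big(1+\frac{20}q\Big)\err(\cH(r),S)+O_k\left(\frac{q^3n\log^2m+q\log(1/\delta)}{m}\right).
\]
\end{lemma}
\begin{proof}
We may assume $\delta\ge e^{-m}$, since otherwise the bound is trivial. The learner makes one run for each $n\le m$, each $q\in Q$, and each $r$ that is $\infty$ or the penalty of a tuple of sample points. Rounding an arbitrary $r$ up to the next such value changes no constraint on the sample. So it suffices to analyze these runs.

\emph{One run.} Write $S=(x_i,y_i)_{i\le m}$, $\alpha=1/q$, $T=\lceil q^2\ln m\rceil$ and $\psi(u)=\ln(1+e^u)$. Start with $u_i^0=-\ln m$. In round $t\le T$, let $P_t$ be the distribution on $S$ proportional to the weights $w_i=\psi'(u_i^{t-1})\in(0,1)$. Draw $K$ independent predictors by Lemma~\ref{lem:hybrid} with $P=P_t$, and let $f_t$ be one with the largest $\cor(\cdot,P_t)$. Set
\[
u_i^t=u_i^{t-1}+\alpha\big(1-7\alpha-y_if_t(x_i)\big).
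\]
Let $F=\frac1T\sum_tf_t$. The run returns the classifier $g$ that predicts $+1$ exactly when $F\ge\theta$, where $\theta\in\{F(x_1),\dots,F(x_m),\infty\}$ minimizes the error on $S$. All seeds are read from a table that is drawn independently of $S$ and indexed by $n$, $q$, the round and the draw.

\emph{Training error.} Condition on $S$, and consider a run whose certificate is $\alpha$-valid. Let $h\in\cH(r)$ make $L=m\err(\cH(r),S)$ mistakes on $S$. By Lemma~\ref{lem:hybrid}, (C2) and (C3), each draw has expected correlation at least $\E_{P_t}\sigma_h-2\alpha$. A random variable in $[-1,1]$ is at least its mean minus $\alpha$ with probability at least $\alpha/3$. There are at most $2m^{k+5}$ rounds over all runs. So for a suitable $K=O(km^2)$, with probability at least $1-\delta/2$, every round of every valid run satisfies
\[
\sum_iw_iy_if_t(x_i)\ge\sum_iw_i\big(\sigma_h(x_i,y_i)-3\alpha\big).
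\]
For $|a|\le2\alpha$ we have $\psi(u+a)-\psi(u)=\ln\big(1+\psi'(u)(e^a-1)\big)\le\psi'(u)(a+4\alpha^2)$. Hence one round increases $\sum_i\psi(u_i)$ by at most
\[
\alpha\sum_iw_i\big(1-3\alpha-y_if_t(x_i)\big)\le\alpha\sum_iw_i\big(1-\sigma_h(x_i,y_i)\big)\le2\alpha L .
\]
Initially $\sum_i\psi(u_i^0)\le1$. Put $\rho=1-8\alpha$. Since $\ln m\le\alpha^2T$, we have $u_i^T\ge\alpha T(\rho-y_iF(x_i))$. Together with $\psi(u)\ge\max(u,0)$, this gives
\[
\sum_i\max\big(\rho-y_iF(x_i),0\big)\le2L+\frac1{\alpha T}\le2L+2 .
\]
A uniform threshold in $[-\rho,\rho]$ errs on example $i$ with probability at most $\max(\rho-y_iF(x_i),0)/(2\rho)$. The chosen threshold is at least as good on $S$, so
\begin{equation}\label{eq:train}
\err(g,S)\le\frac{\err(\cH(r),S)+1/m}{1-8\alpha}.
\end{equation}

\emph{Generalization.} Condition on the seed table. The output of a run, valid or not, is determined by $N=nT+k+1$ sample indices and some side information. The indices name the points used by the $f_t$, a tuple defining $r$, and a point defining $\theta$. The side information consists of $n$ and $q$, two flags for the value $\infty$, and the labels, position and draw number of each $f_t$. For given $n$ and $q$ there are $m^{O_k(N)}$ descriptions.

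Fix a description with $N\le m/2$. Its classifier $g$ is independent of the $m'\ge m-N$ examples that it does not name. Its error $\hat e$ on those examples is at most $\err(g,S)+2N/m$. By the multiplicative Chernoff bound, with probability at least $1-e^{-\lambda}$ we have $\err(g,\cD)\le\hat e+\sqrt{2\lambda\err(g,\cD)/m'}$. This implies $\err(g,\cD)\le(1+\alpha)\hat e+2q\lambda/m'$. By a union bound, with probability at least $1-\delta/2$ all runs satisfy
\begin{equation}\label{eq:gen}
\err(g,\cD)\le(1+\alpha)\err(g,S)+C_k\,\frac{q\,(N\log m+\log(1/\delta))}{m},
\end{equation}
where $C_k$ depends only on $k$. For $N>m/2$ this inequality is trivial.

The learner returns the output that minimizes the right side of \eqref{eq:gen}. Combining this with \eqref{eq:train} and $(1+\alpha)/(1-8\alpha)\le1+20\alpha$ proves the lemma.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
Let $q=\lceil20/\gamma\rceil$. Apply Lemma~\ref{lem:reduce} with $Q=\{q\}$ and the certificates of Corollary~\ref{cor:cert}. Put $c=kt^k$, where $t=4q^2k^{\lceil k\ln q\rceil}$. Then $c=(2/\gamma)^{O(k^2\log k)}$, and each evaluation takes time $m^{O(t)}$. For every $r$, the certificate is valid at a length $n=O_{k,\gamma}((d_r(S)+2)^c)$. If $n>m$ or $q>m$, the claimed bound is trivial for large $C$. Otherwise it follows from the lemma.

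For the last assertion, run the learner with $\gamma/3$ and $\delta/2$. Before drawing $S$, fix $r$ and $h\in\cH(r)$ that attain the infimum in the claimed bound to within $1/m$. By Bernstein's inequality, with probability at least $1-\delta/2$,
\[
\err(h,S)\le(1+\gamma/3)\err(h,\cD)+O\big(\log(2/\delta)/(\gamma m)\big).
\]
Now use $d_r(S)\le d_r$ and $(1+\gamma/3)^2\le1+\gamma$.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:pairs}.}
We may assume $m\ge20$. Apply Lemma~\ref{lem:reduce} with confidence $\delta/2$ and $Q=\{20,\dots,m\}$, using the certificate of Lemma~\ref{lem:pairs} with parameter $8q$. It is $(1/q)$-valid at a length $n=O((d_r+1)q^8)$. Put $\Delta_r=((d_r+1)\log^2m+\log(1/\delta))/m$. For all $r$ and all integers $q\ge20$ we obtain
\[
\err(\cA(S),\cD)\le\err(\cH(r),S)+20/q+O(q^{11}\Delta_r),
\]
where the cases $n>m$ and $q>m$ are again trivial. Take $q=\lceil20\Delta_r^{-1/12}\rceil$ when $\Delta_r\le1$. Finally, apply Hoeffding's inequality to one fixed pair $(r,h)$ that nearly attains the infimum in the theorem.\hfill$\square$

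\subsection{Proof of Theorem~\ref{thm:bayes}}

The learner repeatedly overwrites its classifier on a region where doing so lowers the error, as in \cite{GKR22,TH22}. The main point is to show that such an update can be found at random.

Let $\mu$ be the marginal of $\cD$, and let $\eta(x)=\E[y\mid x]$. Let $h\in\cH(r)$ attain the Bayes error. Then, almost everywhere, $h\ne\star$ and $h\eta=|\eta|$. Set
\[
q=\lceil100/\eps^2\rceil,\qquad\alpha=1/q,\qquad D=\lceil k+C_0^2q^3d\rceil,\qquad n=qD,\qquad\tau=\frac\alpha2\Big(\frac{\eps}{8n}\Big)^k .
\]
We use two kinds of random updates of a classifier $g:\cX\to\{\pm1\}$.

\smallskip
\begin{itemize}
\item \emph{Constraint updates.} Draw $z\sim\mu^{k-1}$. For a position $j$, a pattern $b$ and a threshold $r'$, let $A_z$ be the set of points whose insertion into $z$ at position $j$ gives a tuple on which $b$ is excluded at threshold $r'$. For a sign $\zeta$, overwrite $g$ with $\zeta$ on $A_z$. Every choice of $(j,b,r',\zeta)$ gives a candidate.
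\item \emph{Oracle updates.} Let $\Phi^g_\omega(x,y)=\Psi_Z(x,y)+\sum_{i\in R}y_ig(x_i)$, where $[n]=Z\cup R$ is the partition of Lemma~\ref{lem:split}. Draw $f$ by Lemma~\ref{lem:hybrid} with $P=\cD$. The candidate is $g'=\sign(f-\theta)$ for a uniform $\theta\in[-1,1]$, so that $\E_\theta g'=f$.
\end{itemize}

\begin{lemma}\label{lem:progress}
If $\err(g,\cD)>\err(h,\cD)+\eps$, then for one of the two kinds, a single draw yields with probability at least $\tau$ a candidate of error at most $\err(g,\cD)-\tau$.
\end{lemma}
\begin{proof}
The excess error of $g$ is $\E_\mu[|\eta|\,1\{g\ne h\}]$. Hence, for some sign $\zeta$, the set
\[
U=\{x:\ h(x)=\zeta,\ g(x)=-\zeta,\ |\eta(x)|\ge\eps/2\}
\]
has $\mu(U)\ge\eps/4$. We will use the fact that a random variable $Y\le1$ with $\E Y\ge2\tau$ satisfies $\Pr[Y\ge\tau]\ge\tau$. Constraints below refer to the true threshold $r$.

\emph{Case 1: the constrained tuples in $U^k$ have $\mu^k$-measure at most $\alpha n^{-k}$.} For $x\sim\mu^n$, the set $I=\{i:x_i\in U\}$ is then free with probability at least $1-\alpha$. By Lemma~\ref{lem:split}, $\E|I\cap R|\le D+2\alpha n=3\alpha n$. Almost surely,
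\[
\Phi^g_\omega(x,y)\ge\sum_{i\le n}y_ig(x_i)+\sum_{i\in Z}y_i\big(h(x_i)-g(x_i)\big).
\]
The partition does not use labels, so in expectation we may replace $y_i$ by $\eta(x_i)$. The function $\eta(h-g)$ is nonnegative almost everywhere, and at least $\eps$ on $U$. Also $\E\Phi^g_\omega(x,\xi)\le5\alpha n$. Lemma~\ref{lem:hybrid} therefore gives
\[
\E\cor(g',\cD)-\cor(g,\cD)\ge\frac\eps n\,\E|I\cap Z|-5\alpha\ge\eps\Big(\frac\eps4-3\alpha\Big)-5\alpha\ge17\alpha .
\]
So an oracle update lowers the error by at least $8\alpha\ge2\tau$ in expectation.

\emph{Case 2: that measure exceeds $\alpha n^{-k}$.} For some $b$, the set $E_b$ of tuples on which $b$ is excluded satisfies $\mu^k(E_b\cap U^k)>\alpha(2n)^{-k}$. Let $U'=\{h=-\zeta\}$. Put $W_i=U$ if $b_i=\zeta$ and $W_i=U'$ otherwise, and let
\[
a_j=\mu^k\big(E_b\cap(W_1\times\dots\times W_j\times U^{k-j})\big).
\]
On $W_1\times\dots\times W_k$ the concept $h$ takes the values $b$, so $a_k=0$. Let $j$ be the first index with $a_j\le(\eps/4)a_{j-1}$. Then $a_{j-1}\ge(\eps/4)^{k-1}a_0>0$. Moreover $W_j=U'$, since otherwise $a_j=a_{j-1}$.

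Consider the constraint update with parameters $(j,b,r,\zeta)$. It cannot hurt where $h=\zeta$, so it lowers the error by at least
\[
G(z)=\tfrac\eps2\,\mu(A_z\cap U)-\mu(A_z\cap U').
\]
Let $Y=G(z)$ if $z\in W_1\times\dots\times W_{j-1}\times U^{k-j}$, and $Y=0$ otherwise. Then
\[
\E Y=\tfrac\eps2a_{j-1}-a_j\ge\tfrac\eps4a_{j-1}\ge(\eps/4)^ka_0\ge2\tau .
\]
Hence $G(z)\ge\tau$ with probability at least $\tau$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:bayes}.}
Start with $g\equiv+1$. In each round make $M=\lceil\tau^{-1}\ln(6/(\tau\delta))\rceil$ independent draws of each kind. Then estimate the errors of $g$ and of all candidates on a fresh sample. If the best candidate improves the estimate by at least $3\tau/4$, adopt it. Otherwise stop. In any case stop after $\lfloor3/\tau\rfloor$ rounds.

For fixed $(z,j,b,\zeta)$, the candidates are nested in $r'$ and so form a class of VC dimension at most one. There are $O(k2^kM)$ such classes. Hence $O\big(\tau^{-2}(k+\log(M/(\tau\delta)))\big)$ examples make all estimates of a round accurate to within $\tau/8$, except with probability $\tau\delta/6$. Within each class, an example changes its label at no more than one of $k^k$ computable values of $r'$, so the best candidate is found efficiently. Evaluating an updated classifier at a point calls the previous classifier at most once, at the same point, because the other terms involving $g$ cancel in Lemma~\ref{lem:hybrid}. Since $1/\tau=(k(d+2)/\eps)^{O(k)}$, the time and sample bounds follow.

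By Lemma~\ref{lem:progress} and a union bound, with probability at least $1-\delta$ all estimates are accurate and every round with excess error above $\eps$ contains a candidate that improves by $\tau$. On this event each adopted update lowers the error by at least $\tau/2$, so there are at most $2/\tau$ updates. The learner therefore stops because no candidate passes the test, and at that point its excess error is at most $\eps$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:xor}}\label{app:xor}

Let $p\equiv0$. Forbid the pattern $(+1,\dots,+1,-1)$ on $(x^1,\dots,x^L,x)$ whenever $x_j=x^j_j$ for all $j\le L$. In a shattered set, every point $x$ has a coordinate $j$ whose value no other point of the set shares. Otherwise, labeling $x$ with $-1$ and all other points with $+1$ would be forbidden. Hence $d_0\le LN$.

Let $h(x)=+1$ exactly when $s_j(x_j)=+1$ for all $j$. This concept belongs to $\cH(0)$. Let $\pi_j$ be the fraction of $+1$ values of $s_j$. Under the noisy XOR distribution $\cD$,
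\[
\cor(h,\cD)=\tfrac12\Big(2\prod_j\pi_j-\prod_j(2\pi_j-1)\Big),
\]
which tends to $2^{-L}$ in probability as $N\to\infty$. So $\err(\cH(0),\cD)\le1/2-2^{-k}+o(1)$ with high probability. For large $N$, the learner's error is then at most $1/2-2^{-k-1}$ with probability $0.9-o(1)$. Under uniformly random labels, every classifier has error $1/2$. Testing the output on $O(4^k)$ fresh examples distinguishes the two cases.\hfill$\square$

\end{document}
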